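\documentclass[twocolumn,nofootinbib,pre]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\vep}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\XO}{X^{\rm O}}
\newcommand{\fin}{\hfill$\square$}

\begin{document}

\title{Richardson diffusion as a speed limit for transport
with Gaussian multiplicative noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A packet that diffuses, reacts at a random rate, and is normalized to
unit mass has been proposed as a model of Richardson diffusion in
dendrites. It is also the end point of a directed polymer. We ask which
noise of a given force strength $D$ spreads the packet fastest. The noise
is Gaussian and white in time, and its gradient, the force, is
statistically homogeneous with $D<\infty$. We prove that a spatially
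uniform force is extremal, in every dimension $d$ and at every time. The
mean squared displacement is at most $2dht+\frac43h^2Dt^3$, where $h$ is
the diffusivity, and the constant is sharp. The comparison extends to all
exponential moments and, for $d=1$, to all convex functions of the
displacement. If the force has no uniform component, the bound is strict
and the mean squared displacement is $o(t^3)$ at long times.
\end{abstract}

\maketitle

\textit{Introduction.-}
Optical experiments show that a fluctuating medium can spread a packet
faster than ballistically \cite{levi}. Tracers in spiny dendrites, by
contrast, spread subdiffusively \cite{santa}, an effect that comb models
reproduce \cite{mendez}. Iomin \cite{iomin} proposed that fluctuating
synapses accelerate dendritic transport. He represented them by a random
flux through the finger tips of a comb and reduced the motion along the
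backbone to the stochastic Fokker-Planck equation
\begin{equation}\label{sfpe}
\partial_t\rho=h\nabla^2\rho+w(x,t)\rho\,,\qquad \rho(x,0)=\delta(x)\,,
\end{equation}
with the total mass fixed by a random prefactor. An extremal path estimate
then gave a mean squared displacement (MSD) proportional to $t^3$. This is
Richardson's law \cite{richardson}, produced by Obukhov's mechanism of
random acceleration \cite{obukhov}.

The estimate averages the force $f=\nabla w$ as if it were measured at a
fixed point. However, the paths that carry the mass are selected by the
noise. This selection inflates the values of $w$ that a path meets, and it
is not obvious what it does to $f$. We therefore ask: \emph{among all
noises with the same force strength, which one spreads the packet fastest,
and can any of them outrun Obukhov's process?} Here we show that none can.

The normalized solution of Eq.~\eqref{sfpe} is the end point density of a
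Brownian directed polymer \cite{rovira,lacoin}. In that language a uniform
force is Larkin's model \cite{larkin}, which is expected to apply until
the displacement reaches the correlation length of the noise \cite{wiese}.
Rigorous work has concentrated on exponents. Displacements are at most
$t^{3/4+o(1)}$ for stationary noise \cite{mejane,lacoin}. The exponent is
$2/3$ for the stationary one-dimensional equation with space-time white
noise \cite{bqs}. For ground states in fractional Brownian environments,
Dembin, Elboim and Peled \cite{dep} determined the displacement up to
constant factors, and the uniform force is the solvable borderline of
their family. Ben Arous and Kivimae \cite{bak} computed the MSD of a
related model in the limit $d\to\infty$. We have not found an exact
comparison with the uniform force, valid at all times and all noise
strengths, in this literature. We derive it from two Gaussian inequalities
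that hold for an arbitrary underlying walk.

\textit{Stochastic Fokker-Planck equation.-}
We consider Eq.~\eqref{sfpe} in $\Rd$; the dendrite is the case $d=1$. The
noise is centered and Gaussian, with
\[
\E\,w(x,s)w(y,u)=\delta(s-u)\int\cos[k\cdot(x-y)]\,S(dk)\,.
\]
Here $\E$ is the noise average and $S$ is a nonzero even measure on
$\Rd\setminus\{0\}$, so the force has no uniform component. We assume
throughout that
\begin{equation}\label{D}
D=\int|k|^2S(dk)<\infty\,.
\end{equation}
The mass $C=\int S(dk)$ may be infinite, in which case only differences of
$w$ are defined. We call $\ell=\sqrt{C/D}\le\infty$ the correlation
length. We also put $\hat D=\int kk^{T}S(dk)$ and
\[
\psi(z)=\int(1-\cos k\cdot z)\,S(dk)\le\tfrac12\,z\cdot\hat Dz\,.
\]

Fix $t>0$. Let $\cH$ be the space of complex functions on
$[0,t]\times\Rd$ that are square integrable for $ds\,S(dk)$, with the real
scalar product $(\alpha,\beta)=\mathrm{Re}\iint\bar\alpha\beta$. Let $\xi$
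be the centered linear Gaussian family with
$\E\,\xi(\alpha)\xi(\beta)=(\alpha,\beta)$. For a path $X$ set
\[
\phi_X(s,k)=e^{ik\cdot X_s},\qquad H(X)=\xi(\phi_X-1)\,.
\]
This gives a meaning to $\int_0^t[w(X_s,s)-w(0,s)]ds$, and we take a
version that is jointly measurable in the path and the noise. Let $P$ be
the law of Brownian motion with generator $h\nabla^2$ started at $0$, and
\begin{equation}\label{gibbs}
\av{G}=\frac1Z\int G\,e^{H}dP\,,\qquad Z=\int e^{H}dP\,.
\end{equation}
By the Feynman-Kac formula, the law of $X_t$ under $\av{\cdot}$ is
$\rho/\!\int\!\rho\,dx$. We take this as the definition of the normalized
packet. Several paths in one bracket are independent samples in the same
noise, and $\Cov$ is the covariance under $\av{\cdot}$. We write
\[
m_s=\av{X_s}\,,\qquad q(s,k)=\av{e^{ik\cdot X_s}}\,.
\]

The reference model is the uniform force $w=f(s)\cdot x$, where $f$ is a
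white noise with the same covariance $\hat D$. By the Cameron-Martin
formula, the noise averaged path is then the Gaussian process
\[
\XO_s=B_s+2h\int_0^sdu\int_u^tf(v)\,dv\,,
\]
where $B$ has law $P$ and is independent of $f$. We call it Obukhov's
process. Its MSD at time $t$ is
\begin{equation}\label{sigma}
\sigma^2=2dht+R^2,\qquad R^2=\tfrac43h^2Dt^3\,.
\end{equation}
For deterministic $\theta\in L^2([0,t];\Rd)$ we put
\[
I(X)=\int_0^t\theta_s\cdot dX_s\,,\qquad a_s=2h\int_0^s\theta_u\,du\,,
\]
and $b=h\int_0^t|\theta_s|^2ds$. The variance of $I(\XO)$ is
$2b+\int_0^ta_s\cdot\hat Da_s\,ds$.

\medskip\noindent\textbf{Theorem.}
\textit{Let $d\ge1$, $h>0$, $t>0$, and let $S$ be as above.}

\noindent(i) \textit{For every $\theta$,}
\begin{equation}\label{laplace}
\E\av{e^{I(X)}}\le e^{\,b+\int_0^t\psi(a_s)ds}\le\E\,e^{I(\XO)}\,.
\end{equation}

\noindent(ii) \textit{The MSD is $\E\av{|X_t|^2}=2dht+\eta R^2$, where}
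\begin{equation}\label{sandwich}
\int|\E q|^2\,d\pi\le\eta\le\int\E|q|^2\,d\pi<1
\end{equation}
\textit{and $\pi$ is the probability measure
$3s^2|k|^2ds\,S(dk)/(Dt^3)$.}

\noindent(iii) \textit{If $d=1$, then $\E\av{\Phi(X_t)}\le\E\,\Phi(\XO_t)$
for every convex function $\Phi$ on $\mathbb{R}$.}

\noindent(iv) \textit{We have}
\begin{equation}\label{window}
1-\frac1D\int\min(1,\sigma^2|k|^2)\,|k|^2S(dk)\le\eta\le
\frac{8d\,\ell}{\sigma}\,.
\end{equation}
\textit{For fixed $h$ and $S$, $\eta\to0$ as $t\to\infty$, even if
$\ell=\infty$.}

\noindent(v) \textit{Suppose that $N(\kappa)=\int_{|k|\le\kappa}|k|^2S(dk)$
is positive and slowly varying as $\kappa\to0$. Let $L=L(t)\to\infty$
satisfy $L^2\sim\frac43h^2N(1/L)\,t^3$. Then $\E\av{|X_t|^2}\sim L^2$ as
$t\to\infty$.}
\medskip

The dilation $w(x,s)\to\lambda w(x/\lambda,s)$ preserves $\hat D$, and by
Eq.~\eqref{window} it gives $\eta\to1$ as $\lambda\to\infty$. Hence, for
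each $h$, $D$ and $t$, the supremum of the MSD is exactly $\sigma^2$.

Two preparations are needed for the proof. The first is a truncation.
Since $\E H(X)^2=2\int_0^t\psi(X_s)ds$ and $\psi(z)=o(|z|^2)$ at infinity,
$e^{\pm H}$ has all moments jointly in the path and the noise. So does
$Z^{-1}\le\int e^{-H}dP$. Restricting $S$ to $1/n\le|k|\le n$ gives fields
$H_n\to H$ of smaller variance, which obey the same moment bounds.
Therefore $\av{G}_n\to\av{G}$ in every $L^p$ whenever $G$ has all moments
under $P$. Identities and non-strict inequalities for such averages pass
to the limit. In proving them we may thus assume that $S$ is finite with
compact support. We then use $H(X)=\xi(\phi_X)$, since the constant
$\xi(1)$ cancels in Eq.~\eqref{gibbs}. The same moment bounds justify the
differentiations under $\E$ below.

The second is the statistical tilt symmetry \cite{schulz}. We have
$\phi_{X+a}=U\phi_X$, where multiplication by $U=e^{ik\cdot a_s}$ is an
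orthogonal map of $\cH$. Hence $H(\cdot+a)$ has the same law as $H$. The
Cameron-Martin formula reads
\[
\int G\,e^{I+H}dP=e^{b}\int G(X+a)\,e^{H(X+a)}P(dX)\,.
\]
With $\Gamma(a)=\ln\av{e^{H(X+a)-H(X)}}$, it gives
\begin{gather}
\ln\av{e^{I}}=b+\Gamma(a)\,,\label{tilt1}\\
\av{Ge^{I}}/\av{e^{I}}\ \overset{\rm law}{=}\ \av{G(X+a)}\,.\label{tilt2}
\end{gather}
Replace $\theta$ by $\vep\theta$ in Eq.~\eqref{tilt2}, average, and
differentiate at $\vep=0$. For $g\in C^1$ with bounded gradient,
\begin{equation}\label{ward}
\E\,\Cov\big(I,g(X_u)\big)=a_u\cdot\E\av{\nabla g(X_u)}\,.
\end{equation}
In particular $\E\,\Cov(X_s^j,X_s^j)=2hs$ for each coordinate $j$, so that
\begin{equation}\label{split}
\E\av{|X_s|^2}=2dhs+\E|m_s|^2,\qquad \eta R^2=\E|m_t|^2 .
\end{equation}

\textit{Force along the path.-}
The effect of selection is controlled by the following inequality.

\medskip\noindent\textbf{Lemma 1.}
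\textit{Let $P$ be any probability measure. Let $H$ and $V$ be centered,
jointly Gaussian, measurable fields of bounded variance, with
$\E V(X)^2\le v$. Suppose that for all $X,Y$}
\begin{equation}\label{dissip}
\E\,[V(X)-V(Y)][H(X)-H(Y)]\le0\,.
\end{equation}
\textit{Then the average \eqref{gibbs} satisfies
$\E\av{e^{V}}\le e^{v/2}$.}
\medskip

\noindent\textit{Proof.}
Put $c(X,Y)=\E V(X)H(Y)$ and $K(X,Y)=e^{c(X,Y)-c(X,X)}$. Condition
\eqref{dissip} says that $K(X,Y)K(Y,X)\ge1$. Define the bounded positive
function $u(X)=1/\av{K(X,\cdot)}$.

For fixed $X$, weighting the noise by $e^{V(X)}$ shifts $H$ to
$H+c(X,\cdot)$ and produces the factor $e^{\E V(X)^2/2}$. This shift
multiplies $e^{H(X)}/Z$ by $u(X)$. Integrating over $X$, we get
$\E\av{e^V}\le e^{v/2}\,\E\av{u}$. In every realization,
\begin{align*}
\av{u}&=\av{u(X)^2K(X,Y)}\\
&=\tfrac12\av{u(X)^2K(X,Y)+u(Y)^2K(Y,X)}\\
&\ge\av{u(X)u(Y)}=\av{u}^2,
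\end{align*}
by the inequality of arithmetic and geometric means. Thus
$\av{u}\le1$.\fin
\medskip

For finite matrices with $K_{ij}K_{ji}=1$, the last step is known from the
theory of pairwise comparisons \cite{stein}.

We apply the lemma to $V(X)=\xi(\tau\phi_X)$ with $\tau\in\cH$. Then
$v=\|\tau\|^2$, and the left side of Eq.~\eqref{dissip} equals
\[
\iint\mathrm{Re}\,\tau\;|\phi_X-\phi_Y|^2\,ds\,S(dk)\,.
\]
It therefore suffices that $\mathrm{Re}\,\tau\le0$. The choice
$\tau=e^{ik\cdot a_s}-1$ gives $V=H(X+a)-H(X)$ and
$v=2\int_0^t\psi(a_s)ds$. Together with Eq.~\eqref{tilt1}, this proves (i).

Expanding Eq.~\eqref{laplace} to second order in $\theta$ gives
$\E\av{I}=0$ and $\E\av{I^2}\le\E I(\XO)^2$. For $I=X_s^j$ we have
$a_u=2h\min(u,s)\,e_j$, where $e_j$ is the $j$th unit vector. Therefore
\begin{equation}\label{mid}
\E\,m_s=0\,,\qquad\E\av{|X_s|^2}\le\sigma^2\quad(0\le s\le t)\,.
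\end{equation}

The choice $\tau=ik\cdot a_s$, now with any deterministic $a\in L^2$,
gives $V=\int_0^ta_s\cdot f(X_s,s)ds$. Hence
\begin{equation}\label{force}
\E\Big\langle e^{\int_0^ta_s\cdot f(X_s,s)ds}\Big\rangle
\le e^{\frac12\int_0^ta_s\cdot\hat Da_s\,ds}\,.
\end{equation}
The right side is the exact value for a path chosen independently of the
noise. In this sense selection never strengthens the force. The Brownian
character of $P$ was not used here. For $C<\infty$, Eq.~\eqref{force}
holds for any path law $P$ that is independent of the noise, including
that of the subdiffusive backbone coordinate of a comb.

\textit{Richardson diffusion.-}
To measure how far the MSD falls below $\sigma^2$ we need a second
inequality.

\medskip\noindent\textbf{Lemma 2.}
\textit{Let $F$ be a smooth convex function on $\mathbb{R}^n$ whose
derivatives of every positive order are bounded. Let $x,y$ be jointly
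Gaussian standard vectors with $M=\E\,xy^{T}$. Then}
\[
\E\,[F(y)-F(x)]^2\le2\,\E\,\nabla F(x)\cdot(1-M)\nabla F(x)\,.
\]

\noindent\textit{Proof.}
Put $A=M-1$. For $0\le r\le1$, let $\E_r$ refer to standard Gaussian
vectors with cross covariance $1+rA$. They exist because covariance
matrices form a convex set. Let $J(r)=\E_rF(x)F(y)$. Two applications of
the Gaussian interpolation formula \cite{price} give
\begin{align*}
J'(r)&=\E_r\,\nabla F(x)\cdot A\nabla F(y)\,,\\
J''(r)&=\E_r\,\mathrm{tr}\big[F''(x)\,AF''(y)A^{T}\big]\ge0\,.
\end{align*}
The sign holds because $F''(x)$ and $AF''(y)A^T$ are positive
semidefinite. Hence $2[J(0)-J(1)]\le-2J'(0)$, which is the claim.\fin
\medskip

The positivity of a trace of two Hessians is the device behind Hu's
correlation inequality for convex functions \cite{hu}. Here we use it for
a nonsymmetric $M$, which comes from a rotation.

Take an orthonormal basis $\beta_1,\beta_2,\dots$ of $\cH$. For $j\le n$
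put $x_j=\xi(\beta_j)$ and $y_j=\xi(U\beta_j)$, and let
\[
F(x)=\ln\int\exp\Big[\sum_{j\le n}x_j(\beta_j,\phi_X)\Big]P(dX)\,.
\]
Lemma 2 applies with $M_{ij}=(\beta_i,U\beta_j)$, since $\|\phi_X\|$ is
bounded. As $n\to\infty$, $F(y)-F(x)\to\Gamma(a)$ in probability. Also
$\sum_j\partial_jF(x)\beta_j\to\av{\phi_X}=q$ in $\cH$, boundedly and in
probability. By Fatou's lemma $\E\Gamma(a)^2\le2\E(q,(1-U)q)$, that is,
\begin{equation}\label{gamma}
\E\,\Gamma(a)^2\le2\iint(1-\cos k\cdot a_s)\,\E|q|^2\,ds\,S(dk)\,.
\end{equation}
By Eq.~\eqref{tilt1}, $\Gamma(\vep a)/\vep\to\av{I}$ as $\vep\to0$. For
$I=X_t^j$ we have $a_s=2hs\,e_j$, and Eq.~\eqref{gamma} yields
\begin{equation}\label{upper}
\E(m_t^j)^2\le4h^2\iint s^2k_j^2\,\E|q|^2\,ds\,S(dk)\,.
\end{equation}

The opposite bound follows the method of Schwartz and Soffer
\cite{soffer}. Gaussian integration by parts gives
$\E\,m_t^j\xi(\alpha)=(\alpha,\gamma)$ for all $\alpha\in\cH$, where by
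Eq.~\eqref{ward}
\[
\gamma(s,k)=\E\,\Cov(X_t^j,e^{ik\cdot X_s})=2hs\,ik_j\,\E q(s,k)\,.
\]
Taking $\alpha=\gamma$ and using the Cauchy-Schwarz inequality,
\begin{equation}\label{lower}
\E(m_t^j)^2\ge\|\gamma\|^2=4h^2\iint s^2k_j^2\,|\E q|^2\,ds\,S(dk)\,.
\end{equation}
We sum Eqs.~\eqref{upper} and \eqref{lower} over $j$ and remove the
truncation. This gives the first two inequalities in
Eq.~\eqref{sandwich}. For $s>0$ the point $X_s$ has a density under
$\av{\cdot}$, so $|q(s,k)|<1$ for all $k\ne0$. This gives the strict
inequality and proves (ii).

\textit{Transport along the backbone.-}
We now take $d=1$ and prove (iii). Let $g\in C^1$ be nondecreasing with
bounded derivative. The main step is the inequality
\begin{equation}\label{steinineq}
\E\av{X_t\,g(X_t)}\le\sigma^2\,\E\av{g'(X_t)}\,.
\end{equation}
By Eq.~\eqref{ward}, the left side equals
\begin{equation}\label{twoparts}
2ht\,\E\av{g'(X_t)}+\E\,m_t\av{g(X_t)}\,.
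\end{equation}
Put $\theta\equiv\vep$ in Eq.~\eqref{tilt1} and differentiate at $\vep=0$.
This gives $m_t=\av{V}$ with $V(X)=\xi(2hs\,ik\,\phi_X)$. The covariance
of this field with $H$ is
\[
c(X,Y)=\E V(X)H(Y)=2h\int_0^ts\,\psi'(Y_s-X_s)\,ds\,,
\]
which is antisymmetric. Gaussian integration by parts gives
\begin{multline*}
\E\,m_t\av{g(X_t)}=\E\av{V(X)g(Y_t)}\\
=\E\av{g(Y_t)[c(X,X)+c(X,Y)-2c(X,Y')]}\,.
\end{multline*}
The first and third terms vanish by antisymmetry, and so
\begin{equation}\label{exact}
\E\,m_t\av{g(X_t)}=2h\int_0^ts\,\E\av{g(Y_t)\psi'(Y_s-X_s)}\,ds\,.
\end{equation}

The function $\chi(z)=Dz-\psi'(z)$ is odd, and it is nonnegative for
$z\ge0$. We claim that
\begin{multline}\label{swap}
2\av{g(Y_t)\chi(Y_s-X_s)}\\
=\av{[g(Y_t)-g(X_t)]\,\chi(Y_s-X_s)}\ge0\,.
\end{multline}
The equality follows by exchanging $X$ and $Y$. For the sign we use the
path switching of Karlin and McGregor \cite{karlin}. If the two paths meet
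during $[s,t]$, exchange them after the first such meeting. This preserves
$P\otimes P$ by the strong Markov property. It also preserves $X_s$, $Y_s$
and $\phi_X+\phi_Y$, and hence $H(X)+H(Y)$. It reverses the sign of
$g(Y_t)-g(X_t)$, so the pairs that meet contribute zero. For the remaining
pairs $Y_t-X_t$ has the sign of $Y_s-X_s$. This proves Eq.~\eqref{swap}.

We may therefore replace $\psi'(z)$ by $Dz$ in Eq.~\eqref{exact} to get an
upper bound. By Eq.~\eqref{ward}, that bound equals
\[
2hD\int_0^ts\,\E\,\Cov\big(X_s,g(X_t)\big)ds=R^2\,\E\av{g'(X_t)}\,.
\]
With Eq.~\eqref{twoparts}, this proves Eq.~\eqref{steinineq}.

The passage to convex functions is a standard interpolation \cite{npv}.
Let $\Phi$ be convex with bounded continuous $\Phi''$. Take $\XO_t$
independent of the path and the noise, and put
$W_r=\sqrt r\,X_t+\sqrt{1-r}\,\XO_t$. For $0<r<1$,
\[
2\frac{d}{dr}\E\av{\Phi(W_r)}
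=\frac{\E\av{X_t\Phi'(W_r)}}{\sqrt r}-\sigma^2\E\av{\Phi''(W_r)}\,.
\]
This is nonpositive by Eq.~\eqref{steinineq}, applied at fixed $\XO_t$.
Comparing $r=1$ with $r=0$ gives (iii) for such $\Phi$. Mollification
extends it to Lipschitz convex functions, and every convex function is an
increasing limit of these.

\textit{Long time asymptotics.-}
It remains to prove (iv) and (v). Since $|z|^2\ge2\,\mathrm{Re}\,z-1$,
\begin{equation}\label{char}
|\E q(s,k)|^2\ge1-|k|^2\,\E\av{|X_s|^2}\,.
\end{equation}
The left side is also nonnegative. With Eqs.~\eqref{sandwich} and
\eqref{mid}, this gives the lower bound in Eq.~\eqref{window}.

For the upper bound we use a finite tilt, as in the proofs of the exponent
$3/4$ \cite{mejane,lacoin}, with Eq.~\eqref{gamma} in place of Gaussian
concentration. Let $\Lambda(\vep)=\ln\av{e^{\vep I}}$ and, for $\vep>0$,
$\Delta=\Gamma(\vep a)/\vep$. Convexity of $\Lambda$ and
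Eq.~\eqref{tilt1} give
\[
\av{I}=\Lambda'(0)\le\Delta+b\vep\le\Lambda'(\vep)\,.
\]
By Eq.~\eqref{tilt2}, $\Lambda'(\vep)$ has the law of $\av{I}+2b\vep$. The
quantile functions of $\av{I}$ and $\Delta$ therefore differ by at most
$b\vep$, and
\[
(\E\av{I}^2)^{1/2}\le b\vep+(\E\Delta^2)^{1/2}.
\]
Given $\kappa>0$, take $I=X_s^j$ and $\vep=\sqrt{3d}/(ht\kappa)$. Then
$b\vep\le\sqrt{3d}/\kappa$. Using $2(1-\cos z)\le\min(z^2,4)$ and
$|q|\le1$ in Eq.~\eqref{gamma}, we find
\[
\E\Delta^2\le\tfrac43h^2t^3\int\min(k_j^2,\kappa^2/d)\,S(dk)\,.
\]
We combine the $d$ coordinates by the triangle inequality. For all
$s\le t$ and $\kappa>0$,
\begin{equation}\label{running}
(\E|m_s|^2)^{1/2}\le\frac{\sqrt3\,d}{\kappa}
+\Big(\frac43h^2D_\kappa t^3\Big)^{1/2},
\end{equation}
where $D_\kappa=\int\min(|k|^2,\kappa^2)S(dk)$. This is Richardson's law
with a scale dependent coefficient.

Let $t\to\infty$ and then $\kappa\to0$. Since $D_\kappa\to0$, we get
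$\eta\to0$. If $C<\infty$, then $D_\kappa\le C\kappa^2$, and optimizing
Eq.~\eqref{running} over $\kappa$ gives $\eta R\le4\sqrt3\,d\ell$. In
addition, the Gaussian Poincar\'e inequality, Cauchy-Schwarz and
Eq.~\eqref{ward} give
\[
\E(m_t^j)^2\le\E\|\Cov(X_t^j,\phi_X)\|^2\le2ht\cdot Ct\,,
\]
which means that $2dht\,\eta\le3d^2\ell^2$. As $\eta<1$,
\[
\eta^2\sigma^2\le2dht\,\eta+\eta^2R^2\le51\,d^2\ell^2 .
\]
This completes (iv).

Under the assumption of (v), Karamata's theorem \cite{bgt} gives
\[
D_\kappa=2\int_1^\infty N(\kappa y)\,y^{-3}dy\sim N(\kappa)
\qquad(\kappa\to0)\,.
\]
Also $N(\kappa)\ge\kappa$ for small $\kappa$, so that $t=o(L^2)$. Put
$\kappa=1/(\delta L)$ in Eq.~\eqref{running}, let $t\to\infty$, and then
let $\delta\to0$. With Eq.~\eqref{split} we obtain
\[
\sup_{s\le t}\E\av{|X_s|^2}\le[1+o(1)]L^2 .
\]
Insert this into Eq.~\eqref{char} and keep only $|k|\le\delta/L$ in
Eq.~\eqref{sandwich}. Then
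\[
\E|m_t|^2\ge[1-\delta^2-o(1)]\,\tfrac43h^2N(\delta/L)\,t^3 .
\]
Since $N(\delta/L)\sim N(1/L)$ and $\delta$ is arbitrary, (v) follows.
This finishes the proof of the theorem.

\textit{Discussion.-}
The fixed point average of Ref.~\cite{iomin} is the sharp upper bound on
the noise induced part of the MSD. Its fourfold time integral equals
$\frac43h^2Dt^3$; by (ii), the value $2h^2Dt^3$ quoted there cannot be
reached by that part. In $d=1$, for a noise with the single length scale
$\ell$, Eq.~\eqref{window} shows that the MSD is close to
$\frac43h^2Dt^3$ in the window
\[
(hD)^{-1/2}\ll t\ll(\ell^2/h^2D)^{1/3},
\]
and far below $\sigma^2$ at much later times. The window is open when
$D\ell^4\gg h$, and its upper end agrees with Larkin's criterion. No fixed
noise in our class sustains $t^3$ growth, but (v) shows how close one can
come. For $N(\kappa)\sim1/\ln(1/\kappa)$ the MSD is asymptotic to
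$\frac89h^2t^3/\ln t$.

Reference \cite{iomin} treats reaction fronts through a Hamilton-Jacobi
equation. That equation arises from Eq.~\eqref{sfpe} under $h\to\vep h$,
$w\to w/\vep$ and $\vep\to0$. This scaling preserves $R$ and $\ell$ and
sends $\sigma$ to $R$. By (i), the noise averaged end point laws are tight
with uniformly bounded exponential moments. Every limit law therefore has
MSD at most $\frac43h^2Dt^3$. We make no claim about the nonlinear front
itself.

We have taken the reduction of the comb to Eq.~\eqref{sfpe} as given. For
a subdiffusive walk the force bound \eqref{force} survives, but the tilt
symmetry that converts force into displacement does not. The speed limit
in that regime is left open, as is the extension of (iii) to $d\ge2$.

\begin{thebibliography}{99}
\bibitem{levi} L. Levi, Y. Krivolapov, S. Fishman, and M. Segev,
Nat. Phys. \textbf{8}, 912 (2012).
\bibitem{santa} F. Santamaria, S. Wils, E. De Schutter, and
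G. J. Augustine, Neuron \textbf{52}, 635 (2006).
\bibitem{mendez} V. M\'endez and A. Iomin,
Chaos Solitons Fractals \textbf{53}, 46 (2013).
\bibitem{iomin} A. Iomin, Phys. Rev. E \textbf{100}, 010104(R) (2019).
\bibitem{richardson} L. F. Richardson,
Proc. R. Soc. London A \textbf{110}, 709 (1926).
\bibitem{obukhov} A. M. Obukhov, Adv. Geophys. \textbf{6}, 113 (1959).
\bibitem{rovira} C. Rovira and S. Tindel,
J. Funct. Anal. \textbf{222}, 178 (2005).
\bibitem{lacoin} H. Lacoin, Ann. Probab. \textbf{39}, 139 (2011).
\bibitem{larkin} A. I. Larkin, Sov. Phys. JETP \textbf{31}, 784 (1970).
\bibitem{wiese} K. J. Wiese, Rep. Prog. Phys. \textbf{85}, 086502 (2022).
\bibitem{mejane} O. M\'ejane,
Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{40}, 299 (2004).
\bibitem{bqs} M. Bal\'azs, J. Quastel, and T. Sepp\"al\"ainen,
J. Amer. Math. Soc. \textbf{24}, 683 (2011).
\bibitem{dep} B. Dembin, D. Elboim, and R. Peled, arXiv:2504.10379.
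\bibitem{bak} G. Ben Arous and P. Kivimae, arXiv:2605.05631.
\bibitem{schulz} U. Schulz, J. Villain, E. Br\'ezin, and H. Orland,
J. Stat. Phys. \textbf{51}, 1 (1988).
\bibitem{stein} W. E. Stein and P. J. Mizzi,
Eur. J. Oper. Res. \textbf{177}, 488 (2007).
\bibitem{price} R. Price, IRE Trans. Inf. Theory \textbf{4}, 69 (1958).
\bibitem{hu} Y. Hu, J. Theor. Probab. \textbf{10}, 835 (1997).
\bibitem{soffer} M. Schwartz and A. Soffer,
Phys. Rev. Lett. \textbf{55}, 2499 (1985).
\bibitem{karlin} S. Karlin and J. McGregor,
Pacific J. Math. \textbf{9}, 1141 (1959).
\bibitem{npv} I. Nourdin, G. Peccati, and F. G. Viens,
Stoch. Process. Appl. \textbf{124}, 1566 (2014).
\bibitem{bgt} N. H. Bingham, C. M. Goldie, and J. L. Teugels,
\textit{Regular Variation} (Cambridge University Press, 1987).
\end{thebibliography}

\end{document}
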